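\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries Optimal approximation of smooth functions by\\[1mm] deep sigmoid networks with bounded weights}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
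We determine how well fully connected deep neural networks (DNNs) with sigmoid activation function approximate smooth functions, in terms of their depth $L$, their width $r$ and a bound $\alpha$ on their weights. For $p$-smooth functions of $d$ variables, the worst-case error in the supremum norm has the exact order
\[
\big(r^2L^2\log(\alpha r)\big)^{-p/d}.
\]
Under mild lower bounds on $r$ and $L$, this holds for all $\alpha$ from a constant multiple of $1/r$ up to any fixed power of $r$. For $\alpha\le 4/r$, wide networks are almost constant. In particular, networks of fixed width with $W_0$ weights, all in $[-1,1]$, attain the rate $W_0^{-2p/d}$. At fixed depth the exact rate is $(W_0\log W_0)^{-p/d}$. For $\alpha\ge1$ the result also covers tanh, arctan, softplus, GELU and SiLU. It follows that the standard covering number bound for these networks is sharp, and that least squares estimates reach the minimax rate for compositions of smooth functions without a logarithmic factor.

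\section{Introduction}

The success of deep neural networks (DNNs) in applications \cite{LBH15} has made their approximation power a central theoretical question. The universal approximation theorem \cite{C89,HSW89} says that one hidden layer of sigmoid neurons can approximate every continuous function. A statistical analysis needs more. It has to know which depth, which width and which size of the weights give a prescribed accuracy, because these three quantities control the covering numbers of the network class \cite{AB99,BK19,L21b}. The usual test case is the following class of functions.

\begin{definition}
Write $p>0$ as $p=q+s$ with $q\in\N_0$ and $0<s\le1$. We call $f:\R^d\to\R$ \emph{$(p,C)$-smooth} if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $s$ and constant $C$. The class $\HH_d(p,C)$ consists of the $(p,C)$-smooth functions whose partial derivatives of orders $0,\dots,q$ are bounded by $C$.
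\end{definition}

For the ReLU activation function the question is well understood. Using the bit extraction technique of \cite{BMM98}, Yarotsky \cite{Y18} discovered that very deep networks with $W_0$ weights attain the rate $W_0^{-2p/d}$ for $p\le1$, which is twice the classical exponent. Higher smoothness and other network shapes were treated in \cite{YZ20,LSYZ21,KL21,S23}. For width $r$ and depth $L$, the rate $(r^2L^2\log r)^{-p/d}$ was obtained in \cite{SYZ22} for $p\le1$ and recently by Nagler \cite{N26} for general $p$. It is optimal if the weights grow at most polynomially in $r$. Tight covering numbers for ReLU networks are given in \cite{OB24}.

For the sigmoid function, Langer \cite{L21} proved the rate $r^{-2p/d}$ for fully connected networks of fixed depth whose weights are bounded by a large power of $r$. Related results for fixed depth can be found in \cite{BK19,DLM21,LWWZ26}. For growing depth, \cite[Theorem 5.1]{YZ20} gives every exponent below $2p/d$ in terms of the number of weights, and \cite{ZLZ24} transfers the ReLU rates by emulating each ReLU neuron. These deep constructions need weights that tend to infinity with the accuracy. For unrestricted weights no matching lower bound is known: the VC dimension bound of \cite{KM97} only excludes exponents above $4p/d$.

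The difficulty with bounded weights is specific to smooth activation functions. ReLU is homogeneous and piecewise linear, so large weights can be traded for additional layers and digits can be extracted without error. A sigmoid neuron with bounded weights distorts a signal of order one by a fixed amount, and bit extraction magnifies every error exponentially.

In this article we show that these distortions cost nothing in the rate. We find the exact order of the error as a function of depth, width and weight bound. To our knowledge this is the first result of this kind for the sigmoid function. It improves the fixed-depth rate of \cite{L21} to the optimal one and gives the doubled exponent for deep networks. Both hold with weights bounded by $1$, and even by the usual initialization scale $r^{-1/2}$.

Several ingredients are known. Keeping numbers in the almost linear range of a sigmoid and bits in its attracting fixed points appears in work on recurrent networks \cite{KS96}. Digit extraction by a nonlinear expanding map is used in \cite{KS97,YZ20}, and medians over shifted grids in \cite{LSYZ21,S23}. The function $\Phi$ in Lemma~\ref{amp} is the classical Poincar\'e function of a repelling fixed point \cite{M06}. Our lower bound is the standard covering argument. The new part is a way of computing to exponential accuracy with bounded weights, at the loss of only a constant factor in depth and width.

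We use the network class of \cite{L21}. Unless stated otherwise, the activation function is $\sigma(z)=1/(1+e^{-z})$. A DNN with $L$ hidden layers of width $r$ is a function
\[
f_{net}(\x)=\mathbf W_L\mathbf h_L+b_L,\qquad
\mathbf h_t=\sigma(\mathbf W_{t-1}\mathbf h_{t-1}+\mathbf b_{t-1})\in\R^r\quad(1\le t\le L),\qquad \mathbf h_0=\x\in\R^d .
\]
The class $\F(L,r,\alpha)$ consists of those DNNs whose weights and biases are all at most $\alpha$ in absolute value. There is no sparsity constraint, so for $r\ge d$ and $L\ge2$ the number of weights is $W_0\asymp r^2L$.

\subsection{Notation}
Vectors are written in bold, scalar functions act on them componentwise, and $\odot$ is the componentwise product. We write $\|f\|_\infty$ for the supremum norm on $[0,1]^d$ and $\mathcal N(\epsilon,\mathcal G)$ for the $\epsilon$-covering number of a class $\mathcal G$ in this norm. We set $[n]=\{0,\dots,n-1\}$ and denote the $j$-th iterate of a map $A$ by $A^j$. The letter $c$ stands for positive constants that may change from line to line. We use the theorem of Kolmogorov and Tikhomirov \cite{KT59}: as $\epsilon\to0$,
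\begin{equation}\label{KT}
\log\mathcal N(\epsilon,\HH_d(p,C))\asymp\epsilon^{-d/p},
\end{equation}
and the same holds if the conditions defining $\HH_d(p,C)$ are imposed on $[0,1]^d$ only.

\subsection{Outline}
Section~\ref{se2} states the main result and two consequences. Section~\ref{se3} develops the computing operations for networks with bounded weights, and Section~\ref{se4} uses them to prove the main result. The Supplement contains the proofs of Lemma~\ref{amp} and of the corollaries.

\section{Main result}\label{se2}

Our proof applies to the following activation functions.

\begin{definition}\label{adm}
A Lipschitz function $\sigma:\R\to\R$ is \emph{admissible} if there is a finite sum $\phi(z)=\sum_i a_i\sigma(b_iz+e_i)$ with $|e_i|\le1/2$ that is odd, real analytic and positive on $(0,\infty)$, has bounded second and third derivatives, and satisfies
\[
\phi'(0)=1,\qquad \lim_{z\to\infty}\phi(z)=1,\qquad |\phi'(z)|\le \frac{c}{1+z^2}.
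\]
\end{definition}

For the sigmoid function we take $\phi(z)=\sigma(2z)-\sigma(-2z)=\tanh z$. The functions tanh and arctan are admissible by rescaling. Softplus, GELU and SiLU have the form $z/2+e(z)$, where $e$ is even, $e'>0$ on $(0,\infty)$ and $e'\to1/2$ exponentially fast. For them a rescaling of $e(z+\frac12)-e(z-\frac12)$ works.

Throughout we write
\[
V=r^2L^2\log(\alpha r).
\]

\begin{theorem}\label{th1}
Let $d\in\N$ and $p,C,\kappa>0$, and let $\sigma$ be the sigmoid function. There are constants $c_1,c_2,c_3>0$ such that for all $L,r\in\N$ and $\alpha>0$ with
\begin{itemize}
\item[\rm(i)] $r\ge c_1$,
\item[\rm(ii)] $c_1/r\le\alpha\le r^\kappa$,
\item[\rm(iii)] $L\ge c_1\max\{1,\log r/\log(\alpha r)\}^3$,
\end{itemize}
we have
\[
c_2\,V^{-p/d}\ \le\ \sup_{f\in\HH_d(p,C)}\ \inf_{f_{net}\in\F(L,r,\alpha)}\|f_{net}-f\|_\infty\ \le\ c_3\,V^{-p/d}.
\]
For $\alpha\ge1$ the same holds for every admissible activation function.
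\end{theorem}

\begin{remark}
If $\alpha\ge r^{-1+\delta}$ for a fixed $\delta>0$, then (iii) only asks that $L$ exceed a constant, and the rate is $(r^2L^2\log r)^{-p/d}$. This equals $(W_0\log W_0)^{-p/d}$ at fixed depth and $W_0^{-2p/d}$ at fixed width. For $\alpha=c_1/r$, where the absolute incoming weights of each neuron have a bounded sum, the rate is $(rL)^{-2p/d}$.
\end{remark}

\begin{remark}
Lower bounds on $\alpha$ and $L$ of this type are necessary. Since $|\sigma'|\le1/4$, every network in $\F(L,r,\alpha)$ has Lipschitz constant at most $\alpha d(\alpha r/4)^L$. For $\alpha\le4/r$ this is at most $4d/r$, whatever the depth.

Under (i) and (ii), the chain rule gives $\F(L,r,\alpha)\subseteq(\alpha r)^{cL}\,\HH_d(\lceil2p\rceil,1)$. Applying \eqref{KT} to both classes shows that the error is at least $(\alpha r)^{-cL}$. So the conclusion of the theorem requires $L\ge c\log r/\log(\alpha r)$. We do not claim that the exponent $3$ in (iii) is needed.
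\end{remark}

\begin{remark}
The lower bound holds without the restriction $\alpha\le r^\kappa$. We do not determine the rate for weights that are superpolynomial in $r$. In particular, we do not settle the question of \cite{YZ20} whether unrestricted weights allow an exponent above $2p/d$. The theorem makes no statement about training.
\end{remark}

The first consequence is that the covering bound $\log\mathcal N(\frac12,\F(L,r,\alpha))\le cV$, recalled in \eqref{cover}, is sharp. It also shows that the quadratic VC dimension found in \cite{KS97} already occurs with weights in $[-1,1]$ and with a constant margin.

\begin{corollary}\label{co1}
Under the assumptions of Theorem~\ref{th1}, with $c_1$ sufficiently large, there is a constant $c>0$ with the following property. For all $n\le cV$ and all signs $\epsilon_0,\dots,\epsilon_{n-1}\in\{-1,1\}$, some $f_{net}\in\F(L,r,\alpha)$ satisfies
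\[
|f_{net}(j/n,0,\dots,0)-\epsilon_j|\le1/4\qquad(j\in[n]).
\]
In particular, $\log\mathcal N(\frac12,\F(L,r,\alpha))\asymp V$.
\end{corollary}

The second consequence concerns the composition models studied in \cite{BK19,SH20,KL21,L21b}. Let $f=g_J\circ\dots\circ g_0$ with $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$, $d_0=d$ and $d_{J+1}=1$. Assume that each component of $g_i$ is a function from $\HH_{t_i}(p_i,C)$ applied to $t_i$ of the variables, and set
\[
\varrho=\min_{0\le i\le J}\ \frac{p_i}{t_i}\prod_{l>i}\min\{p_l,1\}.
\]

\begin{corollary}\label{co2}
Suppose we observe $n$ independent copies of $(\mathbf X,f(\mathbf X)+\varepsilon)$, where $\mathbf X\in[0,1]^d$ and $\varepsilon$ is standard normal and independent of $\mathbf X$. Let $L,r,\alpha$ satisfy the assumptions of Theorem~\ref{th1} with $c_1$ sufficiently large, and let $V\asymp n^{1/(2\varrho+1)}$. Then the least squares estimate $\hat f_n$ over the networks of $\F(L,r,\alpha)$, with outputs truncated to $[0,1]$, satisfies
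\[
\mathbf E\,|\hat f_n(\mathbf X)-f(\mathbf X)|^2\le c\,n^{-2\varrho/(2\varrho+1)} .
\]
\end{corollary}

This is the order of the minimax lower bound in \cite[Theorem 3]{SH20}. The upper bounds in the four papers just cited contain additional powers of $\log n$. For ReLU networks and Lipschitz regression functions such factors were removed in \cite{OB24}.

\section{Approximating basic functions by DNNs with bounded weights}\label{se3}

The construction depends on three integers: a gain $G$, a width $N\ge G$ and a time $T\ge2$. We set
\[
k=\Big\lceil\frac{\log N}{\log G}\Big\rceil,\qquad P=NT,\qquad\lambda=\Big\lceil\frac{\log P}{\log G}\Big\rceil,\qquad Q=G^T,
\]
and assume $T\ge k^3$. The final error will be polynomially small in $P$, while intermediate results will be accurate up to powers of $1/Q$. Since $\lambda\le k+\lceil\log_2T\rceil$, we have
\begin{equation}\label{scales}
P\le G^\lambda\le P^2,\qquad P\le Q^2,\qquad N^{T/k}\le Q,\qquad \lambda(\lambda+\log T)=O(T/k).
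\end{equation}
From now on, constants and the symbol $O(\cdot)$ may depend on $\sigma,d,p,C$ and on constants fixed earlier. They never depend on $G,N,T$, on the target function or on the entries of a table. We always assume that $G$ exceeds a sufficiently large constant.

\subsection{Amplification of small signals}

Let $\phi$ be as in Definition~\ref{adm} and let $A(z)=\phi(Gz)$. A row of neurons that iterates $A$ amplifies a small signal. The distortion it causes converges to a fixed function $\Phi$, which we will compensate for in advance.

\begin{lemma}\label{amp}
The functions $\Phi_j(z)=A^j(G^{-j}z)$ converge to an odd function $\Phi$ with the following properties.
\begin{itemize}
\item[a)] $A(\Phi(z))=\Phi(Gz)$, and $|\Phi(z)-\Phi_j(z)|\le c|z|^3G^{-j}$ for $j\ge0$. In particular, $|\Phi(z)-z|\le c|z|^3$.
\item[b)] There is $\tau=1+O(1/G)$ such that $|\Phi(z)-\tau|\le G^{-j/2}$ for all integers $j\ge1$ and all $z\ge G^j$.
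\item[c)] $\Phi$ and $\Phi'$ are bounded by a constant. For some constant $a\in(0,1)$, $\Phi$ has an odd local inverse $\Phi^{-1}:[-a,a]\to[-1,1]$. Its first derivative lies in $[\frac12,2]$, and each of its higher derivatives is bounded by a constant.
\end{itemize}
\end{lemma}

The proof is given in the Supplement. We decrease $a$ so that also $\phi'\ge3/4$ on $[-a,a]$.

\subsection{Some computing operations for DNNs}

We work with idealized networks that contain exactly linear units. These may be controlled by the nonlinear units, but do not act back on them.

\begin{definition}
A \emph{block} is a map $F$ with $O(1)$ real inputs and outputs of the form
\begin{gather*}
\uu_0=\Phi(U_0(\x)),\qquad\y_0=\mathbf 0,\\
\uu_t=\phi(U_t(\uu_{t-1})),\qquad \y_t=Y_t(\y_{t-1},\uu_{t-1})\odot\phi'(E_t(\uu_{t-1})),\qquad F(\x)=\sum_{t=1}^D Z_t\y_t ,
\end{gather*}
where $U_t,Y_t,E_t$ are affine maps and $Z_t$ are matrices. The components of $\uu_t$ and $\y_t$ are the \emph{nonlinear} and the \emph{linear units} of layer $t$. We require:
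\begin{itemize}
\item[\rm(B1)] $D=O(T)$, and each layer has $O(G)$ nonlinear and $O(N)$ linear units.
\item[\rm(B2)] The coefficients of $U_0$ and $Z_t$ are bounded by $Q^{O(1)}$. All other coefficients are $O(G)$.
\item[\rm(B3)] Every path of linear units joined by nonzero coefficients has length $O(T/k)$.
\end{itemize}
A \emph{chain} is a composition of $O(1)$ blocks.
\end{definition}

\begin{lemma}\label{real}
a) Every chain is bounded by $Q^{O(1)}$ and has Lipschitz constant at most $Q^{O(1)}$.

\noindent b) Let $F:\R^d\to\R$ be a chain and let $b,c_0>0$ be constants. There is a constant $c_4$ such that for
\[
L\ge c_4T,\qquad r\ge c_4N,\qquad\alpha\ge c_4G^2/N
\]
some $f_{net}\in\F(L,r,\alpha)$ satisfies $\|f_{net}-c_0\,\Phi\circ F\|_\infty\le Q^{-b}$. For admissible activation functions other than the sigmoid we also assume $\alpha\ge1$.
\end{lemma}

\begin{proof}
a) The nonlinear units are bounded, and a perturbation among them grows by a factor $O(G^2)$ per layer. Values and perturbations of linear units grow by a factor $O(GN)$ per layer, but by (B3) only during $O(T/k)$ layers. By \eqref{scales}, all units are therefore bounded by $Q^{O(1)}$. For the same reason, perturbations of size $\epsilon\le1$ in the input or in the units change the output by at most $Q^{O(1)}\epsilon$.

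b) The proof has three steps.

\emph{Step 1: One block.} We imitate a block, on inputs bounded by $Q^{O(1)}$, by a network with activation function $\phi$. First we replace $\Phi(U_0(\x))$ by
\[
\Phi_{j+1}(U_0(\x))=A^j\big(\phi(G^{-j}U_0(\x))\big),
\]
which takes $j+1$ layers. The other nonlinear units are neurons already.

For a linear unit $y=z\,\phi'(v)$, let $n(y)$ be the length of the longest path in (B3) that ends in $y$. Put $\eta_y=\eta N^{-n(y)}$ with a small $\eta>0$. We replace $y$ by the combination of two neurons
\[
\tilde y=\frac{\phi(v+\eta_yz)-\phi(v-\eta_yz)}{2\eta_y}=z\,\phi'(v)+O(\eta^2|z|^3).
\]
The sum defining the output is accumulated by $O(1)$ neurons per layer through
\[
\mathbf w_0=\mathbf 0,\qquad \mathbf w_t=\frac1{\eta'}\,\phi\big(\eta'(\mathbf w_{t-1}+Z_t\tilde\y_t)\big),\qquad 0<\eta'\le\eta .
\]
Each replacement perturbs one variable by at most $Q^{O(1)}(G^{-j}+\eta^2)$. By induction over the layers and the proof of a), the total error has the same form, with an exponent that does not depend on $j,\eta,\eta'$. Any accuracy $Q^{-O(1)}$ is thus reached with $j=O(T)$ and $1/\eta\le Q^{O(1)}$.

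Call the neurons that represent linear units \emph{weak}, and all others \emph{strong}. If $y'$ feeds into $y$, then $\eta_y/\eta_{y'}\le1/N$. Hence the weights between weak neurons are $O(G/N)$. By (B3) and \eqref{scales} we have $1/\eta_y\le Q^{O(1)}$. So we can choose $\eta'$ with $1/\eta'\le Q^{O(1)}$ such that the weights from weak neurons to the accumulating neurons are at most $1/N$. All other weights between hidden layers, and all biases after the first layer, are $O(G)$.

\emph{Step 2: The chain.} By a), it suffices to imitate each block of $F$ with an accuracy $Q^{-b'}$, for a constant $b'$ that can be fixed beforehand. We treat the blocks in their order. The output weight $1/\eta'$ of one block is merged with the input weights $G^{-j}U_0$ of the next. We take $j=O(T)$ for the next block so large that the merged weights and the biases are at most $1/N$. The same is done at the input of the first block. After the last block we append one more amplifier, with output weight $c_0$, to imitate $c_0\Phi$.

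The resulting network has depth $O(T)$. Lengthening the first amplifier makes the depth exactly $L$. Each layer has $O(G)$ strong neurons with outgoing weights $O(G)$, and $O(N)$ weak neurons with outgoing weights $O(G/N)$.

\emph{Step 3: Reducing the weights.} We replace each strong neuron by $\lfloor N/G\rfloor$ copies, which share its outgoing weights equally. Then we express $\phi$ through $\sigma$. The width is now $O(N)$ and all weights are $O(G^2/N)$.

It remains to treat the biases. For the sigmoid function we add to each layer $N$ neurons with constant output $\sigma(0)=1/2$. They supply the biases of the next layer through weights $O(G/N)$. The biases of the first layer are $O(1/N)$. For a general admissible $\sigma$ we use the constant output $\sigma(e)$, where $|e|\le1$ and $\sigma(e)\neq0$. Such an $e$ exists because $\phi'(0)=1$. In this case the biases of the first layer are $e_i+O(1/N)\in[-1,1]$.
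\end{proof}

We call a map $\psi$ on a set $S$ \emph{computable} if for every constant $b$ there is a chain that approximates $\psi$ on $S$ with error at most $Q^{-b}$. The following rules will be used without further mention.

\smallskip\noindent\emph{Limits.} If, for every constant $b$, the map $\psi$ is within $Q^{-b}$ of a computable map, then $\psi$ is computable.

\smallskip\noindent\emph{Combination.} If $\psi_1$ is computable on $S$ and $\psi_2$ on $\psi_1(S)$, then $\psi_2\circ\psi_1$ is computable on $S$. Indeed, first choose the chain for $\psi_2$. It has a Lipschitz constant $Q^{b'}$ by Lemma~\ref{real}. Then approximate $\psi_1$ with error $Q^{-b-b'}$.

\smallskip\noindent\emph{Parallelization.} If $\psi_1$ and $\psi_2$ are computable on $S$, so is $(\psi_1,\psi_2)$. Two blocks placed side by side form a block, and the shorter chain is lengthened by the approximate identity from the proof of Lemma~\ref{arith}.

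\smallskip
Inside a block we use three devices. By a \emph{signal} we mean a linear combination of the linear units of one layer with coefficients $O(1)$.

\smallskip\noindent\emph{Copies.} Since $\phi'(0)=1$, a signal can be copied exactly to the next layer.

\smallskip\noindent\emph{Gates.} Fix $v_0$ with $\phi'(v_0)\ne1$ and put $\omega(v)=(1-\phi'(v_0v))/(1-\phi'(v_0))$. This function is bounded and Lipschitz, with $\omega(0)=0$ and $\omega(1)=1$. If $v$ is an affine function of the nonlinear units with coefficients $O(1)$, then two linear units multiply a signal by $\omega(v)$. They can equally multiply an affine function of the nonlinear units by $\omega(v)$.

\smallskip\noindent\emph{Clocks.} If a block receives the input $G^{-j}$, then by iterating $A$ it has the unit $\Phi(G^{t-j})$ in layer $t$. This provides the gate factor $h(t-j)$, where $h(n)=\omega(\Phi(G^n)/\tau)$. By Lemma~\ref{amp},
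\begin{equation}\label{clock}
|h(n)-\ind{n>0}|\le c\,G^{-|n|/2}\qquad(n\in\Z\setminus\{0\}).
\end{equation}

\subsection{Approximation of identity, multiplication and absolute value}

\begin{lemma}\label{arith}
On inputs bounded by $Q^{O(1)}$, the product, the absolute value and all affine maps with coefficients bounded by $Q^{O(1)}$ are computable.
\end{lemma}

\begin{proof}
Let $|x|,|y|\le R$ with $1\le R\le Q^{O(1)}$, and let $\epsilon=Q^{-b'}\le1/R$ with a large constant $b'$. Fix $v_1$ with $\phi''(v_1)\neq0$. By Lemma~\ref{amp} and Taylor's formula,
\[
\frac{\Phi(\epsilon x)}{\epsilon}=x+O(\epsilon^2R^3),\qquad
\frac{\Phi(\epsilon x)\,\big(\phi'(v_1+\Phi(\epsilon y))-\phi'(v_1)\big)}{\epsilon^2\phi''(v_1)}=xy+O(\epsilon R^3).
\]
Both left-hand sides are blocks, also if $x$ is replaced by an affine function of the input. Distinguishing the cases $|x|\ge G^{-j}$ and $|x|<G^{-j}$, we further get
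\[
x\,\Phi(G^{2j}x)/\tau=|x|+O(RG^{-j/2}).
\]
Here we take for $j$ a large constant multiple of $T$.
\end{proof}

\subsection{Approximation of digits and of the floor function}

We can afford only $O(1)$ blocks, but an address may have many digits. All of them have to be found within one block, and to exponential accuracy. We first find each digit roughly and then sharpen it with a superattracting fixed point.

\begin{lemma}\label{digits}
Let $b$ be a constant, $n=O(\lambda)$ and $1/\delta\le P^{O(1)}$. Suppose that an input $x\in(0,G^n)$ of a block has distance at least $\delta$ from $\Z$, and write $\lfloor x\rfloor=\sum_{\nu<n}x_\nu G^\nu$ with $x_\nu\in[G]$. There is a procedure that uses $O(G)$ nonlinear units per layer and $O(T/k)$ layers, and that provides the numbers
\[
\ind{x_\nu=i}\qquad(i\in[G])
\]
for $\nu=n-1,\dots,0$ in turn, with error at most $Q^{-b}$. They are affine functions, with coefficients $O(1)$, of the nonlinear units in layers that do not depend on $x$. The procedure can be started in any layer and can be repeated.
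\end{lemma}

\begin{proof}
We may assume that $b$ is large. The odd function $g(z)=\phi(2z)-\phi(z)$ satisfies $g'(0)=1$ and tends to $0$ at infinity. So it has a positive local maximum at some $z_*>0$. The map $R=z_*g/g(z_*)$ takes one layer with two units. It fixes $\pm z_*$ and has derivative zero there, so
\begin{equation}\label{super}
|R(z)\mp z_*|\le c\,|z\mp z_*|^2 .
\end{equation}

Let $\epsilon=G^{-b'\lambda}$ with a large constant $b'$. One unit starts with $\Phi(\epsilon x)$ and is passed through $\phi$ in every layer of the block. Each run of the procedure works on its own copy $v$ of this unit, which is passed on in the same way. As long as $|v|\le2\epsilon G^n$, one passage changes $v/\epsilon$ by $O(\epsilon^2G^{3n})$. Over $O(T)$ layers these changes add up to less than $\delta/4$ if $b'$ is large.

In stage $\nu$ we maintain that $v/\epsilon$ is within $\delta/2$ of $x-\sum_{\mu>\nu}x_\mu G^\mu$. For $i=1,\dots,G-1$ we form in parallel the units
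\[
w_i=\phi(v-\epsilon iG^\nu).
\]
Then $\epsilon\delta/4\le|w_i|\le a$, and $w_i>0$ if and only if $x_\nu\ge i$. By Lemma~\ref{amp}, for some $j=O(\lambda)$,
\[
A^j(w_i)=\Phi\big(G^j\Phi^{-1}(w_i)\big)=\tau\operatorname{sgn}(w_i)+O(G^{-2}).
\]
We multiply this by $z_*/\tau$ and iterate $R$. By \eqref{super}, the distance from $z_*\operatorname{sgn}(w_i)$ after $l$ steps is $O(G^{-2^l})$. So $O(\log T)$ steps give affine functions $\chi_i$ of the units with
\[
|\chi_i-\ind{x_\nu\ge i}|\le Q^{-b}/2 .
\]
With $\chi_0=1$ and $\chi_G=0$, the required numbers are $\chi_i-\chi_{i+1}$. We end the stage by subtracting $\epsilon G^\nu\sum_{i\ge1}\chi_i$ from $v$. Over all stages, this adds an error of at most $nG^nQ^{-b}\le\delta/4$ to $v/\epsilon$, so the invariant is preserved.

The number of layers is $O(\lambda(\lambda+\log T))$, which is $O(T/k)$ by \eqref{scales}.
\end{proof}

\begin{lemma}\label{floor}
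The following maps are computable:
\begin{itemize}
\item[a)] $x\mapsto\lfloor x\rfloor$, for $|x|\le P^{O(1)}$ at distance at least $P^{-O(1)}$ from $\Z$;
\item[b)] division with remainder of integers $0\le j\le P^{O(1)}$ by a fixed positive integer $l\le P^{O(1)}$;
\item[c)] $j\mapsto G^{-j}$, for integers $0\le j\le P^{O(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a) we may assume $x>0$ after an integer shift. We apply Lemma~\ref{digits} and output $\sum_{\nu,i}iG^\nu\ind{x_\nu=i}$. Part b) follows by applying a) to $(j+\frac12)/l$.

For c) we read the digits $j_\nu$ of $j$ from the input $j+\frac12$. A signal starts with the value $1$. In stage $\nu$ it is multiplied, using $G$ gates, by
\[
\sum_{i\in[G]}G^{-iG^\nu}\omega(\ind{j_\nu=i})=G^{-j_\nu G^\nu}.
\]
Between the stages it is copied. It lives for $O(T/k)$ layers, so (B3) holds, and its final value is $G^{-j}$.

In a) and c), the errors of the indicators change the output by at most $P^{O(1)}Q^{-b}$, with an exponent of $P$ that does not depend on $b$.
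\end{proof}

\section{Proof of the main result}\label{se4}

\subsection{Idea of the proof of Theorem~\ref{th1}}

By \eqref{KT}, the network has to store about $N^2T^2\log G$ bits of information on $f$. It has about $N^2T$ weights, so a typical weight must carry about $T\log G$ bits that the network can recover. We prove the upper bound in four key steps.
\begin{enumerate}
\item Store $N^2T$ real numbers so that each can be retrieved with error $Q^{-b}$.
\item Pack about $T/\lambda$ integers of size $P^{O(1)}$ into one real number, and unpack any one of them.
\item Approximate $f$ by a chain that makes $O(1)$ look-ups in tables of integers.
\item Compensate for the last amplifier and choose $G$, $N$ and $T$.
\end{enumerate}
The lower bound is proved in Section~\ref{low}.

\subsection{Key step 1: A table of real numbers}

\begin{lemma}\label{analog}
Every map $\theta:[N]\times[N]\times[T]\to[-1,1]$ is computable.
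\end{lemma}

\begin{proof}
Let $(i_1,i_2,j)$ be the input and fix a constant $b$.

\emph{Step 1: Network architecture.} We divide $[T]$ into at most $k$ consecutive groups of at most $t_0=\lceil T/k\rceil$ indices. Each group is handled in its own section of $t_1=O(T/k)$ layers of a single block. To the index $l\in[T]$ we assign an $N\times N$ matrix $\Theta_l$ and the layer
\[
t(l)=t_1\lfloor l/t_0\rfloor+t_2+2\,(l\bmod t_0).
\]
The numbers $t_1$ and $t_2$ are even. They are chosen so that each section has room for a run of Lemma~\ref{digits} before its layers $t(l)$ and for another run after them.

The block receives $i_1+\frac12$, $i_2+\frac12$ and $G^{-t(j)}$, which are computable by Lemma~\ref{floor}. Two clocks provide, in layer $t(l)$, the factor
\[
\Pi_{jl}=h\big(t(l)-t(j)+1\big)-h\big(t(l)-t(j)-1\big).
\]
Each section does the following.
\begin{itemize}
\item It starts $N$ signals with the value $1$ and reads the $k$ digits of $i_1$. For each digit, signal number $i$ is gated by the indicator that this digit agrees with the corresponding digit of $i$. The signals then form the unit vector $\mathbf e_{i_1}$.
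\item For each $l$ in its group, it adds $\Pi_{jl}\Theta_l\mathbf e_{i_1}$ to a second vector of $N$ signals, which is initially zero.
\item It reads the digits of $i_2$ and gates the second vector in the same way. The sum of the components is added to the output.
\end{itemize}
No path of linear units leaves its section, so (B3) holds. If the entries of the matrices $\Theta_l$ are bounded by $2$, then (B1) and (B2) hold as well, and the output is
\begin{equation}\label{out}
\sum_{l\in[T]}\Pi_{jl}\,(\Theta_l)_{i_2i_1}+O(kN^2TQ^{-b}).
\end{equation}

\emph{Step 2: Choice of the matrices.} The factor $\Pi_{jl}$ is only a rough approximation of $\ind{j=l}$, but it is known exactly. For fixed $j$, the differences $t(l)-t(j)$ are distinct even integers. So \eqref{clock} gives
\[
\sum_{l\in[T]}|\Pi_{jl}-\ind{j=l}|=O(G^{-1/2})\le\tfrac12 .
\]
Hence the matrix $\Pi$ is invertible, and $\Pi^{-1}$ has norm at most $2$ on $\ell^\infty$. For each pair $(i_1,i_2)$ we solve the linear system
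\[
\sum_{l\in[T]}\Pi_{jl}(\Theta_l)_{i_2i_1}=\theta(i_1,i_2,j)\qquad(j\in[T]).
\]
The solution is bounded by $2$. Since $b$ was arbitrary, \eqref{out} proves the lemma.
\end{proof}

\subsection{Key step 2: Packing many integers into one real number}

We cannot compute an exact digit shift in $O(1)$ layers. Instead we take an expanding map that one layer does compute exactly, and choose an orbit whose weighted sums are the numbers we want to store.

Let $I=[-a/2,a/2]$, let $B$ be the largest odd integer not exceeding $G^{1/3}$, and put
\[
\gamma_i=-\frac a2+\frac{ia}{B+1},\qquad S(z)=\sum_{i=1}^B(-1)^i\phi\big(G(z-\gamma_i)\big),\qquad\beta=G^{-1/4}.
\]

\begin{lemma}\label{orbit}
For all $v,z'\in I$ and $\mu\in\N$ there are $z_0,\dots,z_\mu\in I$ with $z_{t+1}=S(z_t)$, $z_\mu=z'$ and
\[
\Big|\sum_{t<\mu}\beta^tz_t-v\Big|\le3\beta^\mu .
\]
\end{lemma}

\begin{proof}
Consider $z\in I_i=[\gamma_i-a/G,\gamma_i+a/G]\subseteq I$. For $l\ne i$, the function $\phi(G(z-\gamma_l))$ equals $\operatorname{sgn}(i-l)+O(B/G)$ and has derivative $O(B^2/G)$. Since $B$ is odd, $\sum_{l\neq i}(-1)^l\operatorname{sgn}(i-l)=0$. Therefore
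\[
S(z)=(-1)^i\phi(G(z-\gamma_i))+O(G^{-1/3})\qquad\text{and}\qquad|S'(z)|\ge G/2\qquad(z\in I_i).
\]
As $\phi(a)\ge3a/4$, the image $S(I_i)$ contains $I$. So $S$ has inverse branches $\psi_i:I\to I_i$ with Lipschitz constant $2/G$.

For indices $i_0,i_1,\dots$ still to be chosen, define functions on $I$ by
\[
\Sigma_0(z)=z,\qquad \Sigma_{t+1}(z)=\Sigma_t(\psi_{i_t}(z))+\beta^{t+1}z .
\]
By induction, $\Sigma_t$ has Lipschitz constant at most $2\beta^t$. We choose the indices so that every $\Sigma_t$ takes the value $v$. For $t=0$ this holds. If $\Sigma_t(z^*)=v$, choose $i_t$ with $|\gamma_{i_t}-z^*|\le a/B$. Then for all $z\in I$
\[
|\Sigma_t(\psi_{i_t}(z))-v|\le4\beta^ta/B<\beta^{t+1}a/2 .
\]
Hence $\Sigma_{t+1}-v$ has opposite signs at the two ends of $I$, and so it has a zero.

Now put $z_\mu=z'$ and $z_t=\psi_{i_t}(z_{t+1})$ for $t<\mu$. Then $\sum_{t\le\mu}\beta^tz_t=\Sigma_\mu(z')$, which is within $2a\beta^\mu$ of $v$. Dropping the last term of the sum costs at most $a\beta^\mu/2$.
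\end{proof}

Put $n=\lceil T/\lambda\rceil$ and $K=N^2Tn$. By \eqref{scales},
\begin{equation}\label{K}
P\le K\le P^2\qquad\text{and}\qquad K\log P\ge\tfrac12N^2T^2\log G .
\end{equation}

\begin{lemma}\label{table}
Let $b>0$ be a constant. Every map from $[K]$ to the integers in $[-P^b,P^b]$ is computable.
\end{lemma}

\begin{proof}
\emph{Step 1: Packing.} Let $v_0,\dots,v_{n-1}$ be integers in $[-P^b,P^b]$. Put $\bar v_i=av_i/(2P^b)\in I$ and $\mu=4\lceil b+2\rceil\lambda$, so that $\beta^\mu\le P^{-b-2}$. We apply Lemma~\ref{orbit} $3n$ times, going backwards in time from $z_{3\mu n}=0$. Every third segment has one of the targets $\bar v_i$, and the others have the target $0$. This gives an orbit $z_0,\dots,z_{3\mu n}$ of $S$ in $I$ with
\[
\Big|\sum_{t<\mu}\beta^tz_{3\mu i+t}-\bar v_i\Big|\le3\beta^\mu\qquad(i\in[n]).
\]
We call $\zeta=\Phi^{-1}(z_0)\in[-1,1]$ the \emph{code} of $(v_0,\dots,v_{n-1})$.

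\emph{Step 2: Unpacking.} For $0\le j\le n$ consider a block with inputs $\zeta$ and $G^{\mu-3\mu j}$. The second input is computable from $j$. The block starts with the unit $\Phi(\zeta)=z_0$ and iterates $S$, using $B$ units per layer, so that $z_t$ is available in layer $t$. With one clock it outputs
\[
\Gamma(\zeta,j)=\sum_{i\in[n]}\sum_{t<\mu}\beta^tz_{3\mu i+t}\;h\big(3\mu(i-j)+\mu+t\big).
\]
The depth is $3\mu n=O(T)$, and no linear unit feeds into another. The block does not depend on the integers $v_i$.

The argument of $h$ is at least $\mu$ for $i\ge j$ and at most $-\mu$ for $i<j$. By \eqref{clock},
\[
\Gamma(\zeta,j)=\sum_{i\ge j}\bar v_i+O(T\beta^\mu).
\]
For $j\in[n]$ it follows that
\[
\frac{2P^b}{a}\big(\Gamma(\zeta,j)-\Gamma(\zeta,j+1)\big)=v_j+O(1/P).
\]
Adding $\frac12$ and taking the floor gives $v_j$. So $(\zeta,j)\mapsto v_j$ is computable.

\emph{Step 3: The table.} We cut the table into $N^2T$ lists of length $n$. By Lemma~\ref{floor}, an index in $[K]$ can be split into the address of its list in $[N]\times[N]\times[T]$ and its position $j$ in that list. Lemma~\ref{analog} retrieves the code of the list, and Step 2 unpacks the entry.
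\end{proof}

\subsection{Key step 3: Approximating $f$ by a chain}

Each table entry holds about $\log P$ bits. Storing one Taylor polynomial per cube would therefore lose a logarithmic factor. We recover it by also storing, for each cube, the number of the Taylor remainder in a common codebook.

\begin{lemma}\label{chain}
For every $f\in\HH_d(p,C)$ there is a chain $F$ with $\|F-f\|_\infty\le c\,(N^2T^2\log G)^{-p/d}$.
\end{lemma}

\begin{proof}
Let $M=\lfloor K^{1/d}\rfloor-1$ and $H=\lfloor P^{1/(2d)}\rfloor$. Fix a shift $\boldsymbol\xi=\frac{l}{2d+1}(1,\dots,1)$ with $l\in[2d+1]$. We call $\x\in[0,1]^d$ \emph{good} for this shift if every component of $MH\x+\boldsymbol\xi$ has distance at least $1/(4d+2)$ from $\Z$.

\emph{Step 1: Good points.} Write
\[
\lfloor MH\x+\boldsymbol\xi\rfloor=H\bi+\bj,\qquad \bi\in[M+1]^d,\quad\bj\in[H]^d .
\]
By Lemma~\ref{floor}, $\bi$ and $\bj$ are computable on the good points. Put $\x_\bi=(H\bi-\boldsymbol\xi)/(MH)$ and $\mathbf z=M(\x-\x_\bi)$. Then $\mathbf z\in[0,1]^d$, and each component of $\mathbf z$ is within $1/H$ of that of $\bj/H$. Let $T_\bi$ be the Taylor polynomial of $f$ of degree $q$ at $\x_\bi$. Then
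\[
f(\x)=T_\bi(\x)+M^{-p}g_\bi(\mathbf z),\qquad\text{where}\quad g_\bi(\mathbf z)=M^p\,(f-T_\bi)(\x_\bi+\mathbf z/M).
\]
Each $g_\bi$ is $(p,C)$-smooth, and its derivatives of orders $0,\dots,q$ vanish at the origin. So these derivatives are bounded by a constant on $[0,1]^d$. By \eqref{KT} there are at most $\sqrt P$ uniformly bounded functions $\bar g_0,\bar g_1,\dots$ and numbers $m(\bi)$ with
\[
\|g_\bi-\bar g_{m(\bi)}\|_\infty\le c\,(\log P)^{-p/d}.
\]
Moreover, $|g_\bi(\mathbf z)-g_\bi(\bj/H)|\le cH^{-\min\{p,1\}}\le c(\log P)^{-p/d}$. With \eqref{K} we obtain
\begin{equation}\label{appr}
\big|f(\x)-T_\bi(\x)-M^{-p}\,\bar g_{m(\bi)}(\bj/H)\big|\le c\,(K\log P)^{-p/d}\le c\,(N^2T^2\log G)^{-p/d}.
\end{equation}

The numbers $m(\bi)$ and the Taylor coefficients form $O(1)$ tables with $(M+1)^d\le K$ entries. The values $\bar g_m(\bj/H)$ form one table with at most $\sqrt P\,H^d\le K$ entries. We round the real entries to multiples of $P^{-3p/d}$, which changes only the constant in \eqref{appr}. By Lemmas~\ref{table} and~\ref{arith}, the resulting approximation is computable on the good points. So for each shift there is a chain that has the asserted accuracy at all good points.

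\emph{Step 2: All points.} Each component of a point $\x$ violates the distance condition for at most one shift. Hence $\x$ is good for at least $d+1$ of the $2d+1$ shifts, and the median of the $2d+1$ chains has the asserted accuracy everywhere. These chains are bounded by $Q^{O(1)}$. The median is a fixed composition of affine maps and absolute values, so it is computable on this range by Lemma~\ref{arith}.
\end{proof}

\subsection{Key step 4: Passing from the chain to a DNN}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th1}]
Let $f\in\HH_d(p,C)$ and $c_0=C/a$. By Lemma~\ref{amp}\,c), the function $\tilde f=\Phi^{-1}(f/c_0)$ belongs to $\HH_d(p,C')$ for a constant $C'$. Let $F$ be the chain of Lemma~\ref{chain} for $\tilde f$. Since $\Phi'$ is bounded,
\[
\|c_0\,\Phi\circ F-f\|_\infty\le c\,(N^2T^2\log G)^{-p/d}.
\]
We apply Lemma~\ref{real} with $b=6p/d$, so that $Q^{-b}\le P^{-3p/d}$. It gives a network in $\F(L,r,\alpha)$ with an error of the same order, provided $L\ge c_4T$, $r\ge c_4N$ and $\alpha\ge c_4G^2/N$.

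It remains to choose $G$, $N$ and $T$. For $1\le\alpha\le r^\kappa$ we have $\log(\alpha r)\asymp\log r$, so we may assume $\alpha\le1$. Put
\[
T=\lfloor L/c_4\rfloor,\qquad N=\lfloor r/c_4\rfloor,\qquad G=\lfloor(\alpha r)^{1/3}\rfloor .
\]
If $c_1$ is large, then $G$ is as large as required, $G\le N$, $c_4G^2/N\le\alpha$ and $k\le5\log r/\log(\alpha r)$. Condition (iii) then gives $T\ge\max\{2,k^3\}$. Finally, $N^2T^2\log G\asymp V$.
\end{proof}

\subsection{The lower bound}\label{low}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th1}]
We may assume $r\ge d$ and $\alpha r\ge3$. Since $\sigma$ is Lipschitz, induction over the layers shows that the neurons of layer $t$ are bounded by $(c\alpha r)^t$ on $[0,1]^d$. It also shows that changing every parameter by at most $\alpha\delta$ within $[-\alpha,\alpha]$ changes the output by at most $\delta(c\alpha r)^{L+1}$. A grid in the parameter cube thus gives the standard bound (cf.\ \cite[Chapter 14]{AB99})
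\begin{equation}\label{cover}
\log\mathcal N(\epsilon,\F(L,r,\alpha))\le c\,r^2L\big(L\log(\alpha r)+\log(1/\epsilon)\big)\qquad(0<\epsilon<1).
\end{equation}
By (iii), $\log V\le cL\log(\alpha r)$. Suppose that every $f\in\HH_d(p,C)$ can be approximated with error at most $\epsilon=c_2V^{-p/d}$. Then $\mathcal N(2\epsilon,\HH_d(p,C))\le\mathcal N(\epsilon,\F(L,r,\alpha))$, and \eqref{KT} and \eqref{cover} give
\[
c_2^{-d/p}\,V\le c\,V\big(1+\log(1/c_2)\big)
\]
with $c$ independent of $c_2$. This is false for small $c_2$.
\end{proof}

\section*{Supplement}

\begin{proof}[Proof of Lemma~\ref{amp}]
Definition~\ref{adm} implies $|\phi(z)-z|\le c|z|^3$ for all $z$, and $|\phi(z)-1|\le c/z$ for $z>0$.

\emph{Step 1: Convergence.} We have $\Phi_{j+1}(z)=A^j(\phi(G^{-j}z))$, and $A$ has Lipschitz constant $cG$. Hence, for large $G$,
\[
|\Phi_{j+1}(z)-\Phi_j(z)|\le(cG)^j\,c\,|z|^3G^{-3j}\le c\,|z|^3G^{-j}.
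\]
Summing over $j$ gives the convergence and the estimate in a). The functional equation follows from $A(\Phi_j(z))=\Phi_{j+1}(Gz)$. It also shows that $\Phi$ is bounded by $\sup|\phi|$.

\emph{Step 2: Behavior near zero.} With $\phi_i(z)=G^i\phi(G^{-i}z)$ we have $\Phi_j=\phi_0\circ\dots\circ\phi_{j-1}$. On a complex disc $|z|\le2\rho$, with a small constant $\rho$, the functions $\phi_i$ are holomorphic and satisfy $|\phi_i(z)-z|\le c|z|^3G^{-2i}$. If $\rho$ is small enough, every $\Phi_j$ therefore maps the disc $|z|<\rho$ holomorphically into the disc $|z|\le2\rho$. By Vitali's theorem the same holds for $\Phi$, and a) gives $\Phi(0)=0$ and $\Phi'(0)=1$. Cauchy's estimates bound each derivative of $\Phi$ on $|z|\le\rho/2$ independently of $G$. So $\frac12\le\Phi'\le2$ on $[-a_0,a_0]$ for a constant $a_0\le\min\{1,\rho/2\}$. The claims about $\Phi^{-1}$ follow with $a=a_0/2$.

\emph{Step 3: Behavior at infinity.} Let $a_1=\min\{\frac12,\inf_{z\ge a_0/2}\phi(z)\}>0$. For $z\in[a_0,a_0G]$ we have $G\Phi(z/G)\ge a_0/2$, and hence $\Phi(z)\ge a_1$. On $[a_1,\infty)$ we have $A=1+O(1/G)$ and $A'=O(1/G)$. So $A$ is a contraction of this interval, with a fixed point $\tau=1+O(1/G)$. For $j\ge1$ and $z\in[a_0G^j,a_0G^{j+1}]$ we get
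\[
|\Phi(z)-\tau|=|A^j(\Phi(G^{-j}z))-\tau|\le(c/G)^j\le G^{-j/2}.
\]
This proves b), and it shows that $\Phi\ge a_1$ on $[a_0,\infty)$.

Finally, $\Phi'(Gz)=\phi'(G\Phi(z))\,\Phi'(z)$. The first factor is bounded, and its absolute value is at most $1$ for $|z|\ge a_0$. Together with Step 2, this bounds $\Phi'$ on $\R$ by a constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
Let $w=\lfloor\frac12\log_2P\rfloor$ and $n\le Kw$. We divide the signs into at most $K$ groups of length $w$ and encode each group as an integer in $[2^w]$. A first table contains these integers. A second table, with $w2^w\le K$ entries, maps an integer and a position to the corresponding sign. By Lemmas~\ref{arith}, \ref{floor} and~\ref{table}, the map $(j/n,0,\dots,0)\mapsto\epsilon_j\Phi^{-1}(a)$ is computable. We apply Lemma~\ref{real} with $c_0=1/a$ and choose $G,N,T$ as in Key step 4. Since $Kw\ge cV$ by \eqref{K}, this proves the first claim.

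The $2^n$ networks obtained in this way have mutual distances at least $3/2$. Together with \eqref{cover}, this gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co2}]
We apply Lemma~\ref{chain} to each component of $g_0,\dots,g_{J-1}$ and to $\Phi^{-1}(g_J/c_0)$, where $c_0=C/a$. We compose the resulting chains, truncating the intermediate values to $[0,1]$. The composition is computable by Lemma~\ref{arith}. Each $g_l$ is H\"older continuous with exponent $\min\{p_l,1\}$. So the error $O(V^{-p_i/t_i})$ made at level $i$ contributes $O(V^{-\varrho})$ to the final error. As in Key step 4 we obtain $f_{net}\in\F(L,r,\alpha)$ with $\|f_{net}-f\|_\infty\le cV^{-\varrho}$.

We now use \cite[Lemma 4]{SH20}. It implies that if $f$ and all functions of a class $\mathcal G$ are bounded by $1$ and $\mathcal N(1/n,\mathcal G)\ge3$, then the least squares estimate over $\mathcal G$ satisfies
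\[
\mathbf E\,|\hat f_n(\mathbf X)-f(\mathbf X)|^2\le c\Big(\inf_{g\in\mathcal G}\|g-f\|_\infty^2+\frac{\log\mathcal N(1/n,\mathcal G)}{n}\Big).
\]
Truncation to $[0,1]$ increases neither the approximation error nor the covering numbers. Since $\log n\le c\log V\le cL\log(\alpha r)$, the bound \eqref{cover} gives $\log\mathcal N(1/n,\mathcal G)\le cV$ for the truncated network class $\mathcal G$. The risk is therefore at most $c(V^{-2\varrho}+V/n)\le c\,n^{-2\varrho/(2\varrho+1)}$.
\end{proof}

\end{document}
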